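# The Worst-Case Complexity of the Cutting Plane Algorithm with Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lawphongpanich (1991) classifies the cutting plane algorithm with line search as the linear counterpart of the bundle methods. This paper asks whether it shares their dimension-free efficiency. We consider convex minimization over a polytope, with exact searches, a cut at each point that a search returns, and all cuts retained.

If the gradient is Hölder continuous with exponent $\nu\in(0,1]$, the worst normalized error after $N$ iterations, over all dimensions, is of order $N^{-\nu}$. This is the rate obtained by keeping only the newest cut. In each fixed dimension $m\ge3$ there is still a lower bound of order $N^{-\nu-\delta_m}$, where $\delta_m\to0$ as $m\to\infty$. For Lipschitz objectives there is no dimension-free rate, and the worst error in dimension $m\ge 3$ is $N^{-\Theta(1/m)}$ up to a factor of order $m$. Searching the convex hull of the starting point and all master solutions restores a dimension-free rate for these objectives, whose exact order is $1/\log N$.

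The instances in the lower bounds depend on $N$. Their objectives are differentiable, and each of their first $N$ master problems and searches has a unique solution.

KEY WORDS: Cutting Planes, Line Search, Iteration Complexity, Bundle Methods, Lagrangian Dual

## 1. Introduction

This paper studies how much a line search can accelerate the cutting plane algorithm on the problem

$$\mathcal L^*=\min_{u\in U}\mathcal L(u),$$

where $\mathcal L$ is a convex function on $R^m$, such as a Lagrangian dual function, and $U$ is a polytope of Euclidean diameter $\Delta>0$. A *cut at* $v$ is an affine minorant of $\mathcal L$ that is exact at $v$. The cutting plane (CP) algorithm of Cheney and Goldstein (1959) and Kelley (1960) minimizes the maximum of the known cuts and adds a cut at the minimizer. It can require a number of iterations exponential in $m$ (see Nesterov, 2004, Section 3.3).

Lawphongpanich (1991) places two remedies side by side. Bundle methods add a proximal term to the master problem. The cutting plane algorithm with line search (CPLS) of Hearn and Lawphongpanich (1989) keeps the master problem linear and searches from the best known point toward its solution. Related devices appear in the dual smoothing of Wentges (1997) and the in-out separation of Ben-Ameur and Neto (2007).

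The first remedy is now well understood. Bundle methods have dimension-free rates on Lipschitz functions (Kiwiel, 2000), and suitable parameters give the optimal order $N^{-1/2}$ (Díaz and Grimmer, 2023). Drori and Teboulle (2016) give another optimal modification of CP, also with a nonlinear master problem. Lan (2015) and Liao and Zheng (2026) treat Hölder continuous gradients. We know of no corresponding analysis of CPLS.

For $0<\nu\le1$, say that $\mathcal L$ is of *class $\nu$ with constant $H$* if it is differentiable and

$$\|\nabla\mathcal L(u)-\nabla\mathcal L(u')\|\le H\|u-u'\|^\nu\qquad\forall\,u,u'.$$

Class $0$ with constant $H$ means that $\mathcal L$ is $H$-Lipschitz. The *normalized error* of the point $v^N$ returned after $N$ iterations is

$$e_N=\frac{\mathcal L(v^N)-\mathcal L^*}{H\Delta^{1+\nu}}.$$

Table 1 lists our results for $N\ge2$. CPHS denotes the variant that replaces the line search with a search over a convex hull. Throughout, $c$ and $C$ are positive absolute constants, and $\delta_m=Cm^{-1/3}\ln m$.

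| Algorithm | Class | Dimension | Lower bound | Upper bound |
|---|---|---|---|---|
| CPLS, CPHS | $0<\nu\le 1$ | unrestricted | $c\,\nu N^{-\nu}$ | $2N^{-\nu}$ |
| CPLS | $0<\nu\le 1$ | $m\ge3$ | $c\,m^{-12}N^{-\nu-\delta_m}$ | $2N^{-\nu}$ |
| CPLS | $0$ | unrestricted | $1/20$ | $1$ |
| CPLS | $0$ | $m\ge3$ | $N^{-6/(m-2)}/(360m)$ | $3N^{-1/m}$ |
| CPHS | $0$ | unrestricted | $c/\ln N$ | $3\pi/\ln N$ |

Table 1: The worst case of $e_N$ over objectives, polytopes and starting points

The upper bounds adapt known arguments, and the main contribution is the lower bounds. Related lower bounds are known for the Frank–Wolfe method on a simplex when $\nu=1$ (see Jaggi, 2013), and for all first-order methods in the $\ell_\infty$ norm (Guzmán and Nemirovski, 2015). Both require a dimension of order $N$. The second row of Table 1 says that the exponent of CPLS stays close to that of Frank–Wolfe even when the dimension is a large constant and $N\to\infty$. In that regime the ellipsoid method converges linearly.

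Section 2 states the algorithms and proves the upper bounds. Section 3 gives a lower bound that applies to both searches. Section 4 gives the bounds specific to the line search, and Section 5 concludes.

## 2. The Algorithms and Upper Bounds

Both algorithms are specializations of the following scheme.

**A CUTTING PLANE ALGORITHM WITH SEARCHES**

**Step 1:** Select $v^0\in U$ and a cut $\ell_0$ at $v^0$. Set $L^0=\ell_0$ and $k=1$.

**Step 2:** Find a solution $u^k$ of the master problem $w_k=\min_{u\in U}L^{k-1}(u)$.

**Step 3:** Find a minimizer $v^k$ of $\mathcal L$ on the search set $S_k$, and a cut $\ell_k$ at $v^k$ such that

$$\ell_k(u)\ge\mathcal L(v^k)\qquad\forall\,u\in S_k.\tag{1}$$

**Step 4:** Set $L^k=\max\{L^{k-1},\ell_k\}$. Optionally, include a cut at $u^k$ in this maximum. Increase $k$ by one and return to Step 2.

**Line search (CPLS):** $S_k=U\cap\{v^{k-1}+\lambda(u^k-v^{k-1}):\lambda\ge0\}$.

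**Hull search (CPHS):** $S_k=\operatorname{conv}\{v^0,u^1,\dots,u^k\}$, as in simplicial decomposition.

A cut satisfying (1) exists by the optimality condition for the search. If $\mathcal L$ is differentiable, it is the tangent plane at $v^k$. The generic algorithm in Lawphongpanich (1991) generates its cut at $u^k$, while the descent property stated there for CPLS uses the cut at $v^k$. We always include the latter and allow the former. All results hold for every choice of the optional cuts.

Both search sets contain the segment $[v^{k-1},u^k]$, so $\mathcal L(v^k)$ is nonincreasing. The values $w_k$ are nondecreasing and at most $\mathcal L^*$. Hence the computable gap

$$\Gamma_k=\mathcal L(v^k)-w_k$$

bounds the error. The first theorem follows the usual Frank–Wolfe argument (see Nesterov, 2018, for Hölder gradients).

**Theorem 1.** *If $\mathcal L$ is of class $\nu\in(0,1]$ with constant $H$, then CPLS and CPHS satisfy $\Gamma_N\le2H\Delta^{1+\nu}(N+1)^{-\nu}$.*

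**Proof:** Since $\ell_{k-1}(u^k)\le w_k$, Hölder continuity gives, for $\lambda\in[0,1]$,

$$\mathcal L(v^k)\le(1-\lambda)\mathcal L(v^{k-1})+\lambda w_k+\frac{H(\lambda\Delta)^{1+\nu}}{1+\nu}.$$

Subtract $w_k$, take $\lambda=2/(k+1)$, and use the monotonicity of $w_k$ and $2^\nu\le1+\nu$. This yields

$$k(k+1)\Gamma_k\le(k-1)k\,\Gamma_{k-1}+2H\Delta^{1+\nu}(k+1)^{1-\nu},$$

where the first term on the right is absent for $k=1$. Summing gives $N(N+1)\Gamma_N\le2H\Delta^{1+\nu}N(N+1)^{1-\nu}$. □

CP has no such bound. On the unit simplex in $R^n$, $n\ge4$, let $\mathcal L(u)=\frac12\|u\|^2+n^{-3}\sum_i iu_i$. After cuts at the first $k<n$ vertices, the master objective is

$$\max_{j\le k}u_j-\tfrac12+n^{-3}\sum_i iu_i.$$

Bounding the maximum below by the average shows that vertex $k+1$ is its only minimizer. So CP, started at the first vertex, visits all $n$ vertices, each with error above $1/4$.

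For Lipschitz functions, part (a) below is the packing argument known for CP (see Lan, 2022). Part (b) rests on the logarithmic growth of triangular truncation (Kwapień and Pełczyński, 1970). Assos et al. (2023) use a similar triangular pattern to analyze double oracle algorithms.

**Theorem 2.** *Let $\mathcal L$ be $H$-Lipschitz.*

*(a) CPLS and CPHS satisfy $\Gamma_N\le H\Delta\min\{1,3N^{-1/m}\}$.*

*(b) CPHS satisfies $\Gamma_N\le3\pi H\Delta/\ln N$ for $N\ge2$.*

**Proof:** (a) Put $\varepsilon=\Gamma_N/(H\Delta)$. Since $w_1\ge\mathcal L(v^0)-H\Delta$, we have $\varepsilon\le1$. For $1\le j<k\le N$,

$$\ell_j(u^j)\ge\mathcal L(v^N)\qquad\text{and}\qquad\ell_j(u^k)\le w_N,$$

so $\|u^j-u^k\|\ge\varepsilon\Delta$. If $\varepsilon>0$, comparing volumes of balls gives $N\le(1+2/\varepsilon)^m\le(3/\varepsilon)^m$.

(b) For $1\le j<k\le N$, (1) now also gives $\ell_k(u^j)\ge\mathcal L(v^N)$. Therefore

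$$\sum_{j\ne k}\frac{\ell_k(u^j)}{k-j}\ \ge\ \Gamma_N\sum_{j<k}\frac1{k-j}\ =\ \Gamma_NN\sum_{i=2}^N\frac1i\ \ge\ \tfrac12\Gamma_NN\ln N.\tag{2}$$

Hilbert's inequality (Hardy et al., 1952, Theorem 294), summed over coordinates, states that for any vectors $x_k$ and $y_j$,

$$\Big|\sum_{j\ne k}\frac{x_k\cdot y_j}{k-j}\Big|\le\pi\Big(\sum_k\|x_k\|^2\Big)^{1/2}\Big(\sum_j\|y_j\|^2\Big)^{1/2}.$$

Write $\ell_k(u^j)=\ell_k(v^0)+\nabla\ell_k\cdot(u^j-v^0)$. The second term contributes at most $\pi NH\Delta$ to the left side of (2).

By (1), all the numbers $\ell_k(v^0)$ lie in $[\mathcal L^*,\mathcal L(v^0)]$, an interval of length at most $H\Delta$. Subtracting its midpoint from each does not change the sum. So the first term contributes at most $\pi NH\Delta/2$, and the claim follows. □

## 3. A Lower Bound for Both Searches

Call a run of $N$ iterations *forced* if $\mathcal L$ is differentiable, each master problem and each search has a unique solution, and these solutions do not depend on which optional cuts are added. No rule for breaking ties or choosing subgradients can alter a forced run.

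We will prescribe the iterates and cuts first and then fit an objective to them. The next lemma is a version of smooth convex interpolation (Taylor et al., 2017; Azagra et al., 2018). We include a proof because we need each cut to touch at a single point.

**Lemma 3.** *Let $0<\nu\le1$, $p=1+1/\nu$ and $\kappa>0$. Consider finitely many pairs $(y_i,h_i)$, where $y_i\in R^m$ and $h_i$ is affine with gradient $g_i$, $\|g_i\|<G$. Suppose that*

$$h_i(y_i)-h_j(y_i)>\kappa\|g_i-g_j\|^p\qquad\forall\,i\ne j.\tag{3}$$

*Then there is a convex $G$-Lipschitz function $\mathcal L$, of class $\nu$ with constant $2\kappa^{-\nu}$, such that for each $i$ we have $\mathcal L\ge h_i$, with equality exactly at $y_i$.*

**Proof:** Define

$$\phi(g)=\max_i\{g\cdot y_i-h_i(y_i)+\kappa\|g-g_i\|^p\},\qquad\mathcal L(u)=\max_{\|g\|\le G}\{u\cdot g-\phi(g)\}.$$

Since $p\ge2$, Clarkson's inequality gives

$$\phi(g)+\phi(g')-2\phi\big(\tfrac{g+g'}2\big)\ge2^{1-p}\kappa\|g-g'\|^p.$$

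Let $g$ and $g'$ attain the maxima defining $\mathcal L(u)$ and $\mathcal L(u')$. Comparing each with their midpoint and adding yields

$$(u-u')\cdot(g-g')\ge2^{2-p}\kappa\|g-g'\|^p.$$

So the maximizer is unique, it equals $\nabla\mathcal L(u)$, and $\|g-g'\|\le2\kappa^{-\nu}\|u-u'\|^\nu$.

By (3), only the $i$th term attains the maximum defining $\phi(g_i)$. Hence $\phi(g_i)=-h_i(0)$ and $\nabla\phi(g_i)=y_i$. It follows that $\mathcal L(u)\ge u\cdot g_i-\phi(g_i)=h_i(u)$. Because $\|g_i\|<G$, equality holds exactly when $u=\nabla\phi(g_i)$. □

The function in this proof is a Lagrangian dual function of the form considered by Lawphongpanich (1991). We call the left side of (3) the *margin* at $y_i$ over $h_j$.

The feasible set in this section is a simplex spanned by the weighted exponentials of Babenko (1948).

**Lemma 4.** *For $p\ge2$ there is a basis of unit vectors $z_1,\dots,z_n$ of $R^n$ whose coordinate functionals $\xi_1,\dots,\xi_n$ satisfy*

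$$\|\xi_{j+1}+\dots+\xi_k\|\le p\,(k-j)^{1/p}\qquad(0\le j<k\le n).$$

**Proof:** Put $\alpha=1/p$ and $W(t)=\alpha|t|^{2\alpha-1}$. Regard complex $L^2[-1,1]$ as a real Hilbert space. The functions $z_k=e^{\mathrm i\pi kt}\sqrt W$ have norm one and are biorthogonal to $\xi_k=e^{\mathrm i\pi kt}/(2\sqrt W)$.

A sum of $h$ consecutive exponentials has modulus at most $\min\{h,1/|t|\}$. So the squared norm of a sum of $h$ consecutive $\xi_k$ is at most

$$\frac1{2\alpha}\int_0^1\min\{h,1/t\}^2\,t^{1-2\alpha}\,dt\le\frac{h^{2\alpha}}{4\alpha^2(1-\alpha)}\le p^2h^{2/p}.$$

Restrict the functionals to the span of the $z_k$, and identify this span with $R^n$. □

**Theorem 5.** *For every $N\ge2$ and $\nu\in(0,1]$, there is an instance of class $\nu$ on a simplex in $R^{N+1}$ on which CPLS and CPHS have the same forced run, with $e_N\ge c\,\nu N^{-\nu}$. There is also such an instance of class $0$ with $e_N\ge c/\ln N$.*

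**Proof:** Let $n=N+1$ and $p=1+1/\nu$. With the basis of Lemma 4, let $U=\operatorname{conv}\{0,z_1,\dots,z_n\}$, so $\Delta\le2$. For $0\le k\le N$ and a small $\eta>0$, define

$$v^k=\frac{z_1+\dots+z_k}{n+k},\qquad f_k=\sqrt{\frac n{n+k}},\qquad\ell_k=f_k\Big(1-\sum_{i>k}\xi_i\Big)+\eta\sum_{i>k}i\,\xi_i.$$

We apply Lemma 3 to the pairs

$$(v^k,\ell_k)\ \ (0\le k\le N),\qquad(z_k,\,3\xi_k-1)\ \ (1\le k\le N),\qquad(z_n,\,1/4),$$

with $G=4pn^{1/p}$ and $\kappa=(6p)^{-p}/(5n)$. The inequalities required are strict, so it suffices to check them for $\eta=0$.

The margin at $v^k$ over $\ell_j$ equals

$$f_k\left(1-\sqrt{\frac{n+\min(j,k)}{n+\max(j,k)}}\right)\ge\frac{|k-j|}{6n}.$$

Also $|f_k-f_j|\le|k-j|/n\le(|k-j|/n)^{1/p}$. Lemma 4 then gives $\|\nabla\ell_k-\nabla\ell_j\|\le2p|k-j|^{1/p}$, and (3) holds for these pairs.

Every other margin is at least $1/4$. Every gradient has norm at most $3pn^{1/p}$, so the right side of (3) is at most $1/5$. Thus Lemma 3 supplies an objective $\mathcal L$, and its last pair shows that $\mathcal L^*=1/4$.

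Start at $v^0=0$, and suppose the first $k-1$ iterations have produced the stated points and cuts. The cut $\ell_{k-1}$ equals $f_{k-1}$ at $0,z_1,\dots,z_{k-1}$, and equals $\eta i$ at $z_i$ for $i\ge k$. For small $\eta$, its only minimizer on $U$ is $z_k$. No other available cut exceeds $\eta k$ there, so $u^k=z_k$ is the unique master solution.

Both search sets contain $v^k$ and lie in $\operatorname{conv}\{0,z_1,\dots,z_k\}$, where $\ell_k$ is constant. Since $\mathcal L>\ell_k$ away from $v^k$, the search has the unique solution $v^k$. Its cut is $\ell_k$, and the optional cut is $3\xi_k-1$. This completes the induction.

The final error is $f_N-1/4>0.45$. The Hölder constant is $2(6p)^{1+\nu}(5n)^\nu\le CN^\nu/\nu$, which proves the first claim. For the second, take $\nu=1/\ln n$, so that $G\le4e(1+\ln n)$. □

This run is unchanged if every cut except $\ell_k$ is discarded in Step 4. So the bound also applies to the Frank–Wolfe method with exact line search and to its fully corrective version.

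## 4. Lower Bounds for the Line Search

The simplex above uses a new dimension at each iteration. To avoid this, we first show that CPLS can be made to follow a prescribed sequence of linear programs.

A *chain* of length $N$ and size $R\ge2$ in $R^n$ consists of a polytope $X$ in the unit ball, points $x_1,\dots,x_{N+1}\in X$, and affine functions $\psi$, $a_1,\dots,a_N$ and $b_1,\dots,b_N$. The functions $a_k$ and $b_k$ are bounded in absolute value by $R$ on the unit ball, and the following conditions hold.

1. For $k\le N+1$, the point $x_k$ is the unique minimizer of $\psi$ on $\{x\in X:a_j(x)\le0\ \ \forall j<k\}$.
2. For $k\le N$, $a_k(x_k)=1$.
3. For $k\le N$, $b_k(x_k)\ge2\max_ja_j(x_k)$, and $b_k(x_j)\le0$ for all $j\ne k$.

The chain is *monotone* if, in addition, $a_k(x_j)\ge1/R$ whenever $j<k$. An initial part of a chain is again a chain.

**Lemma 6.** *A chain of length $N$ and size $R$ in $R^n$ yields an instance of class $0$ in $R^{n+1}$ with a forced run of CPLS and $e_N\ge1/(10R)$. If the chain is monotone, then for every $\nu\in(0,1]$ it yields such an instance of class $\nu$ with $e_N\ge cR^{-4}N^{-\nu}$.*

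**Proof:** Normalize $\psi$ so that $0\le\psi\le1$ on the unit ball. Let

$$U=\{t(x,1):x\in X,\ 0\le t\le1\},\qquad z_k=(x_k,1),$$

so $\Delta\le2$. Write $t$ for the last coordinate. Extend each affine function $a$ on $R^n$ to the linear function with $a(t(x,1))=ta(x)$. The extensions of $a_k$ and $b_k$ have norm at most $R$.

*The iterates and cuts.* Choose weights $\sigma_i=1/(10RN)$ if the chain is monotone, and $\sigma_i=(20R)^{i-N-1}$ otherwise. In both cases $s_k=\sigma_1+\dots+\sigma_k\le1/(10R)$ for $k\le N$. For a small $\eta\in(0,0.1]$, put $v^0=0$ and $\ell_0=1-t+\eta\psi$. For $1\le k\le N$, put

$$v^k=\frac{\sum_{i\le k}\sigma_iz_i}{1+s_k},\qquad f_k=\frac{1+s_k/(4R)}{1+s_k}+\eta\psi(v^k),$$

$$\theta_k=f_k-\eta\psi(x_k),\qquad\gamma_k=\theta_k\sum_{i\le k}\sigma_ia_k(x_i)-\frac{s_k}{4R},$$

$$\ell_k=(1-\gamma_k)(1-t)+\eta\psi+\theta_ka_k.$$

Then $0.9\le f_k\le1.1$, $\ 0.8\le\theta_k\le1.1$, $\ |\gamma_k|\le1/4$ and $\|\nabla\ell_k\|<2R$.

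Substitution gives $\ell_k(v^k)=\ell_k(z_k)=f_k$. The point $v^k$ lies strictly between $v^{k-1}$ and $z_k$, so $\ell_k$ is constant on the line through them.

*The objective.* We apply Lemma 3 with $p=2$ and $G=2R$ to the pairs

$$(v^k,\ell_k)\ \ (0\le k\le N),\qquad(z_k,b_k)\ \ (1\le k\le N),\qquad(z_{N+1},\,1/2).$$

With the conventions $a_0=0$ and $\theta_0=1$,

$$(1+s_j)\big(\ell_j(v^j)-\ell_k(v^j)\big)=\begin{cases}\displaystyle\sum_{k<i\le j}\sigma_i\Big(\frac1{4R}-\theta_ka_k(x_i)\Big)&\text{if }k<j,\\[3mm]\displaystyle\sum_{j<i\le k}\sigma_i\Big(\theta_ka_k(x_i)-\frac1{4R}\Big)&\text{if }k>j.\end{cases}\tag{4}$$

In the first case each term is at least $\sigma_i/(4R)$, by condition 1. For a monotone chain the same is true in the second case, so all these margins are at least $1/(44R^2N)$.

For a general chain, the last term in the second sum is at least $\sigma_k/2$. The other terms total at least $-2R\sigma_k/(20R-1)$, so the sum is positive.

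The remaining margins are at least $0.4$, as the following values show.

- At $v^j$, the function $\ell_j$ is at least $0.9$, and $b_k\le R\sigma_k\le0.1$.
- At $z_k$ with $k\le N$, we have $b_k\ge2$, $\ \ell_j\le0.1+0.55\,b_k$, and $b_j\le0$ for $j\ne k$.
- At $z_{N+1}$, every $\ell_j$ and $b_j$ is at most $0.1$.

Thus (3) holds for some $\kappa>0$. For a monotone chain it holds with $\kappa=1/(750R^4N)$, because differences of gradients have norm below $4R$. The resulting objective has $\mathcal L^*=1/2$.

*The run.* Let $V_k(x)=\max\{0,a_1(x),\dots,a_{k-1}(x)\}$. By condition 1 and linear programming duality, there is a $P$, depending only on the chain, such that

$$\psi(x)+PV_k(x)\ge\psi(x_k)\qquad\forall\,x\in X,\ k\le N.$$

Choose $\eta$ with $\eta P<0.8$. Suppose the first $k-1$ iterations have produced the stated points and cuts. Then $L^{k-1}(z_k)=\eta\psi(x_k)$, with or without the optional cuts $b_1,\dots,b_{k-1}$. At any point of $U$,

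$$L^{k-1}(t(x,1))\ge\tfrac34(1-t)+t\big(\eta\psi(x)+0.8\,V_k(x)\big)\ge\eta\psi(x_k).$$

Equality in the last step requires $t=1$, $V_k(x)=0$ and $\psi(x)=\psi(x_k)$. Hence $u^k=z_k$ is the unique master solution. On the search line, $\ell_k$ is constant and touches $\mathcal L$ only at $v^k$. So the search has the unique solution $v^k$, and the induction continues.

The final error is $f_N-1/2\ge0.4$, and $\mathcal L$ is $2R$-Lipschitz. This proves the first claim. For a monotone chain,

$$\|\nabla\mathcal L(u)-\nabla\mathcal L(u')\|\le\min\{4R,\ 1500R^4N\|u-u'\|\}\le1500R^4N^\nu\|u-u'\|^\nu,$$

which proves the second. □

An instance can be placed in any higher dimension by putting $U$ in a subspace and letting $\mathcal L$ ignore the new coordinates. It remains to construct long chains of small size. The chain in part (b) below is a counter whose constraints generalize the canonical cuts of Balas and Jeroslow (1972).

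**Theorem 7.** *For every $N\ge1$ there are instances of class $0$ with forced runs of CPLS such that*

*(a) $e_N\ge1/20$, in dimension $N+2$;*

*(b) $e_N\ge N^{-6/(m-2)}/(360m)$, in any given dimension $m\ge3$.*

**Proof:** (a) Let $X$ be the unit simplex in $R^{N+1}$, with vertices $x_k$. Let $a_k$ be the $k$th coordinate, let $b_k=2a_k$, and let $\psi(x_k)=k$. This is a chain of size 2, and Lemma 6 applies.

(b) Fix integers $r\ge1$ and $q\ge2$. Let $X$ be the product of $r$ copies of $\operatorname{conv}\{(j,j^2):j=0,\dots,q-1\}$, with coordinates $(\xi_i,\zeta_i)$, $i\le r$. A word $\beta\in\{0,\dots,q-1\}^r$ gives the point $x_\beta$ with coordinates $(\beta_i,\beta_i^2)$. List these points in the lexicographic order of their words.

The affine function

$$\chi_{\beta,h}=\sum_{i<h}(\zeta_i-2\beta_i\xi_i+\beta_i^2)$$

takes the value $\sum_{i<h}(\beta_i'-\beta_i)^2$ at $x_{\beta'}$. For each word $\beta$ except the last, let $h$ be the last position with $\beta_h<q-1$, and define

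$$a_\beta=\beta_h+1-\xi_h-q\chi_{\beta,h},\qquad b_\beta=2q(1-\chi_{\beta,r+1}).$$

Conditions 2 and 3 hold because $a_\beta(x_\beta)=1$ and $a_\beta\le q$ on $X$.

To check condition 1, first let $\beta'$ be later than $\beta$. Either it differs from $\beta$ before position $h$, or $\beta_h'\ge\beta_h+1$. In both cases $a_\beta(x_{\beta'})\le0$. So each point satisfies the constraints of all earlier words.

Next, let $x\in X$ satisfy the constraints of all words before $\beta$, and suppose it agrees with $x_\beta$ in its first $i-1$ coordinate pairs. Then $\xi_i\ge\beta_i$ at $x$. This is clear if $\beta_i=0$, and otherwise it is the constraint of the word

$$(\beta_1,\dots,\beta_{i-1},\beta_i-1,q-1,\dots,q-1).$$

If $\xi_i=\beta_i$, then also $\zeta_i\ge\beta_i^2$. Thus $x_\beta$ is the lexicographic minimum of its feasible polytope in the order $\xi_1,\zeta_1,\xi_2,\zeta_2,\dots$. There are finitely many such polytopes, so one linear function $\psi$ with rapidly decreasing positive coefficients satisfies condition 1.

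Divide each $\xi_i$ by $q\sqrt{2r}$ and each $\zeta_i$ by $q^2\sqrt{2r}$. In the new coordinates $X$ lies in the unit ball, on which $|\chi_{\beta,h}|\le(\sqrt{10}+1)rq^2$. We obtain a chain in $R^{2r}$ of length $q^r-1$ and size $9rq^3$.

Take $r=\lfloor(m-1)/2\rfloor$ and $q=\lfloor N^{1/r}\rfloor+1\le2N^{1/r}$. Lemma 6 gives $e_N\ge N^{-3/r}/(720r)$, which implies (b). □

By Theorems 2 and 7, the worst-case number of iterations needed to reach $e_N\le\varepsilon\le1$ in class $0$ lies, up to rounding, between $(360m\varepsilon)^{-(m-2)/6}$ and $(3/\varepsilon)^m$.

The counter is not monotone when $r>1$, so it gives no useful bound on the smoothness of $\mathcal L$. A monotone chain must separate all earlier points from all later ones at every step. On a line, this forces the size to be at least of order $N$. The next lemma achieves an arbitrarily small power of $N$ in a fixed dimension.

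The construction places a small copy of one configuration at each point of a larger copy. Reusing coordinates across scales follows Assouad (1983), and making each correction orthogonal to the current vector is a device of Nash's type (compare Tao, 2021). Antonelli and Young (2024) construct related curves in the Heisenberg group.

For complex vectors, let $\omega(Z,Z')=\operatorname{Im}\sum_s\overline{Z_s}Z'_s$. This form is real bilinear and antisymmetric, and $|\omega(Z,Z')|\le\|Z\|\,\|Z'\|$.

**Lemma 8.** *Let $d\ge1350$, $\Lambda=(d/50)^{1/3}$ and $\rho=1/(75\Lambda)$. For every $N\ge1$ there are unit vectors $Z_1,\dots,Z_{N+1}\in\mathbb C^{d+1}$ such that*

$$\omega(Z_j,Z_k)\ge\mu:=\rho^3N^{-4\ln(1/\rho)/\Lambda}\qquad\forall\,j<k.$$

**Proof:** Let $B=\lfloor e^\Lambda/2\rfloor$. Since $\Lambda\ge3$, we have $B\ge e^{\Lambda/2}$.

We first construct a single scale. Draw $\tau_1,\dots,\tau_d$ independently with density $1/(\Lambda\tau)$ on $[e^{-\Lambda},1]$. The sine integral satisfies $\operatorname{Si}(x)\le x$ for $x\ge0$ and $\operatorname{Si}(x)>0.9$ for $x\ge1$. So, for integers $1\le n<B$,

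$$\mathbb E\sin(n\tau_s)=\frac{\operatorname{Si}(n)-\operatorname{Si}(ne^{-\Lambda})}\Lambda\ge\frac2{5\Lambda}.$$

By Hoeffding's inequality, $d^{-1}\sum_s\sin(n\tau_s)<1/(5\Lambda)$ has probability at most $\exp(-d/(50\Lambda^2))=e^{-\Lambda}$. Some outcome avoids all $B-1$ of these events. For that outcome, the unit vectors $Y_b=d^{-1/2}(e^{\mathrm ib\tau_s})_{s\le d}$ satisfy

$$\omega(Y_b,Y_{b'})\ge15\rho\qquad(1\le b<b'\le B).\tag{5}$$

Let $r=\lfloor2\ln N/\Lambda\rfloor+1$, so that $B^r\ge N+1$. We assign a vector to each word of length at most $r$ over $\{1,\dots,B\}$. The empty word receives any unit vector in $\mathbb C^{d+1}$. If $\beta$ has length $h-1$, choose a complex linear isometry $Q_\beta$ from $\mathbb C^d$ onto the Hermitian orthogonal complement of $Z_\beta$, and put

$$Z_{\beta b}=Z_\beta+\rho^hQ_\beta Y_b.$$

All words of length $r$ receive vectors of the same squared norm, $\sum_{h=0}^r\rho^{2h}\le2$.

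Take two words of length $r$ that first differ at position $h$, with common prefix $\beta$ and next letters $b<b'$. Write their vectors as

$$Z_\beta+A+E\qquad\text{and}\qquad Z_\beta+A'+E',$$

where $A=\rho^hQ_\beta Y_b$, $A'=\rho^hQ_\beta Y_{b'}$, and $E,E'$ collect the later corrections. Then $\|E\|,\|E'\|\le2\rho^{h+1}$. By orthogonality and (5),

$$\omega(Z_\beta,A)=\omega(Z_\beta,A')=0,\qquad\omega(A,A')\ge15\rho^{2h+1}.$$

Each correction in $E$ or $E'$ is orthogonal to the vector to which it was added, and that vector is within $2\rho^h$ of $Z_\beta$. Hence

$$|\omega(Z_\beta,E)|,\ |\omega(Z_\beta,E')|\le4\rho^{2h+1}.$$

Also $|\omega(A,E')|,|\omega(E,A')|\le2\rho^{2h+1}$ and $|\omega(E,E')|\le\rho^{2h+1}$. So the value of $\omega$ on the two vectors is at least $(15-13)\rho^{2h+1}\ge2\rho^{2r+1}$.

Normalize the vectors, order them lexicographically, and keep the first $N+1$. The lemma follows from $\rho^{2r+1}\ge\mu$. □

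**Theorem 9.** *For every $m\ge3$, $N\ge1$ and $\nu\in(0,1]$, there is an instance of class $\nu$ in $R^m$ with a forced run of CPLS and*

$$e_N\ge c\,m^{-12}N^{-\nu-\delta_m},\qquad\delta_m=Cm^{-1/3}\ln m.$$

**Proof:** The counter in Theorem 7(b) with $r=1$ and $q=N+1$ is monotone and has size at most $72N^3$. Lemma 6 gives $e_N\ge cN^{-\nu-12}$ in $R^3$. This covers $m<2704$ when $C$ is large enough.

For $m\ge2704$, put $d=\lfloor m/2\rfloor-2$ and take the vectors of Lemma 8. Write points of $R^{2d+3}$ as $x=\frac12(Z,y)$, with $Z\in\mathbb C^{d+1}$ and $y$ real. Let $M=2+\mu^{-2}$, and define

$$y_k=M^{k-N-1},\qquad x_k=\tfrac12(Z_k,y_k),\qquad X=\operatorname{conv}\{x_1,\dots,x_{N+1}\},\qquad\psi(x)=y,$$

$$a_k(x)=\frac{\omega(Z,Z_{k+1})}{\omega(Z_k,Z_{k+1})},\qquad b_k(x)=\frac2\mu\left(1-\frac{2(1-Z\cdot Z_k)}{\mu^2}\right),$$

where the dot is the real inner product. On the unit ball, $a_k$ and $b_k$ are bounded by $R=14\mu^{-3}$. Lemma 8 gives

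$$a_k(x_j)\in[\mu,1/\mu]\ \ (j\le k),\qquad a_k(x_{k+1})=0,\qquad a_k(x_j)\in[-1/\mu,0]\ \ (j>k+1).$$

Together with $a_k(x_k)=1$, this proves condition 2 and monotonicity. For $j\ne k$,

$$\|Z_j-Z_k\|\ge|\omega(Z_j,Z_k)|\ge\mu,$$

so $b_k(x_j)\le0$. Since $b_k(x_k)=2/\mu$, condition 3 holds.

Condition 1 is clear for $k=1$. For $k\ge2$, the point $x_k$ is feasible. Consider the affine function

$$\psi+(y_k/\mu)\,a_{k-1}.$$

It equals $y_k$ at $x_k$ and exceeds $y_k$ at each earlier point. At each later point it is at least $(M-\mu^{-2})y_k>y_k$. Thus $x_k$ is its only minimizer on $X$. On the feasible set this function is at most $\psi$, so condition 1 follows.

Lemma 6 now gives an instance in dimension $2d+4\le m$ with

$$e_N\ge c\,\mu^{12}N^{-\nu}=c\,(75\Lambda)^{-36}N^{-\nu-48\ln(75\Lambda)/\Lambda}.$$

Since $\Lambda$ is of order $m^{1/3}$, the theorem follows. □

Taking $m$ to be a suitable power of $\ln N$ makes $N^{\delta_m}$ bounded. So Theorem 1 is tight up to logarithmic factors already in polylogarithmic dimension.

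## 5. Conclusion

A line search gives the cutting plane algorithm a dimension-free rate when the gradient is Hölder continuous. That rate is the Frank–Wolfe rate, and fixing the dimension improves its exponent by an amount that vanishes as the dimension grows. On Lipschitz objectives CPLS can need exponentially many iterations, although every search in our examples gives a strict decrease. A search over the whole convex hull removes the dependence on dimension but requires $\exp(\Theta(1/\varepsilon))$ iterations in the worst case. Thus neither search matches the guarantee that the proximal term gives to bundle methods.

The lower bounds assume exact arithmetic and exact searches, and they do not cover variants that keep cuts from other trial points of a search. The polytope in Theorem 9 has a number of vertices that grows with $N$, and its constants have not been optimized. The exact exponent in each fixed dimension remains open.
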